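\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Condorcet Winning Sets in the Plane:\\ Convex Preferences and Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of candidates is a Condorcet winning set if no challenger is strictly preferred to all of its members by more than half of the voters. We prove a two-dimensional counterpart of the median voter theorem. If every point of a convex region of the plane is a candidate, and the voters have arbitrary preference orders with compact convex upper contour sets, then three candidates form a Condorcet winning set. In particular, each voter may use her own norm. The proof applies He's recent theorem on weak nets to an equilibrium lottery over the candidates.

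We then consider an arbitrary finite set of candidates in the plane, with an arbitrary norm shared by all voters. There are always three candidates such that no challenger is closer, by a factor of more than $4/3$, to a majority. This factor can be dropped if the candidates are in convex position. Moreover, two candidates can hold every challenger to two thirds of the voters, whereas no bound below $1$ holds for a single candidate over all norms. Whether three or four candidates give an exact Condorcet winning set for every norm and every finite candidate set remains open.
\end{abstract}

\section{Introduction}\label{s:introduction}

An \emph{election} has a nonempty set $\C$ of candidates and $n$ voters. Voter $v$ has a complete and transitive preference relation $\succeq_v$ on $\C$, whose strict part is $\succ_v$. We allow $\C$ to be infinite, so that it can be a whole space of policies. A challenger $x\in\C$ \emph{captures} $v$ from a nonempty set $S\subseteq\C$ if $x\succ_v s$ for every $s\in S$. We call $S$ \emph{$\alpha$-undominated} if
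\begin{equation}\label{eq:CWS}
\forall x\in\C,\quad \#\{v : x\succ_v s \text{ for all } s\in S\}\le \alpha n .
\end{equation}
A \emph{Condorcet winning set} is a $\frac12$-undominated set. The least size of such a set is the \emph{Condorcet dimension} of the election. For strict preferences and odd $n$, these are the notions of Elkind, Lang and Saffidine~\cite{ELS}. Ties are natural in a continuous policy space, and (\ref{eq:CWS}) follows~\cite{BDMS,He} in not counting an indifferent voter for the challenger.

The Condorcet dimension of a finite election is at most $6$ by Charikar et al.~\cite{CLRVW}, and at most $5$ by Song, Nguyen and Lin~\cite{SNL}. Lassota, Vetta and von Stengel~\cite{LVS} conjectured that it is at most $3$. For general elections this is now known to be false; see the account in~\cite{KK}. It is therefore natural to ask for which electorates three candidates do suffice.

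Our starting point is the lemma behind the bound of $5$; see also~\cite{CRW} and~\cite[Lemma~2.1]{KK}. All of our upper bounds use it, so we include a proof. Write $U_v(x)=\{y\in\C: y\succeq_v x\}$ for the \emph{upper contour set} of $v$ at $x$. A \emph{lottery} is a probability distribution with finite support.

\begin{lem}[\cite{SNL}]\label{lem:pivot}
Let $Y\subseteq \C$ be finite and nonempty, and let $0<\beta<1$. There are a lottery $p$ on $Y$ and a \emph{pivot} $c_v\in Y$ for each voter $v$ such that
\begin{enumerate}
\item[(a)] $p(U_v(c_v))\ge\beta$ for every voter $v$, and
\item[(b)] $\#\{v: y\succ_v c_v\}\le\beta n$ for every $y\in Y$.
\end{enumerate}
\end{lem}
\begin{proof}
Break ties arbitrarily; (a) and (b) for the resulting rankings imply them for the original preferences. Let $m=|Y|$, and let $\rho_v(y)\in\{1,\dots,m\}$ be the position of $y$ in the ranking of $v$. For $t\in[0,m]$, put
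\[
z_v(y,t)=\min\{1,\max\{0,\,t-\rho_v(y)+1\}\}.
\]
Consider pairs consisting of a lottery $p$ on $Y$ and a vector $(t_v)\in[0,m]^n$. Map such a pair to the set of all pairs $(p',(t'_v))$ in which $p'$ maximizes $\sum_y p'(y)\sum_v z_v(y,t_v)$, and in which $\sum_y p(y)z_v(y,t'_v)=\beta$ for every $v$. The last sum is continuous and nondecreasing in $t'_v$, and runs from $0$ to $1$. Hence this correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point. At the fixed point,
\[
\max_{y\in Y} \sum_v z_v(y,t_v)=\sum_v\sum_y p(y)z_v(y,t_v)=\beta n .
\]
Let $c_v$ be the candidate in position $\lceil t_v\rceil$ for $v$, noting that $t_v>0$. Below $c_v$ we have $z_v(y,t_v)=0$, which gives~(a). Above $c_v$ we have $z_v(y,t_v)=1$, which gives~(b).
\end{proof}

\subsection{The Spatial Model of Voting}

In a spatial election, the candidates are points of $\R^D$. We say that the voters have \emph{convex preferences} if $\C$ is a convex set and every upper contour set is compact and convex. For example, let $\C$ be closed and convex, and let each voter rank candidates by their distance from her ideal point, in a norm of her own. Continuous quasi-concave utilities on a compact convex set are another example.

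For $D=1$, convex preferences are single-peaked, and the median voter theorem of Black~\cite{Black} provides a Condorcet winner. For $D=2$ there need not be one, and majority cycles can run through the entire space~\cite{McK}. What remains for one candidate is the theorem of Greenberg~\cite{Gre}, which gives a $\frac{D}{D+1}$-undominated point. That theorem retains a single winner by giving up simple majority. We retain simple majority and ask how many winners are needed.

The previous planar bounds that we know of assume that all voters use the same norm. For a finite set of candidates, Lassota et al.~\cite{LVS} proved a bound of $4$ under the Manhattan and infinity norms, and asked about other norms. De Azevedo and Hennebelle~\cite{AH} proved a bound of $4$ under the Euclidean norm, which He~\cite{He} lowered to $3$. For an arbitrary norm, two candidates suffice if some voter is equidistant from all candidates~\cite[Proposition~6.1]{AH}. The case $\C=\R^2$ is the one-round discrete Voronoi game~\cite{BDMS,BW}. There, three points suffice under any common norm, by~\cite{He} together with~\cite[Proposition~5.2]{AH}.

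The Euclidean and Voronoi bounds use weak nets of the set of \emph{voters}. They depend on the fact that the voters captured by a challenger lie in a convex set that avoids the net. This fails when voters have different norms, since even voters with the same ideal point can then disagree. We instead take a net of the \emph{lottery} in Lemma~\ref{lem:pivot}, and the convex sets that it must meet are the upper contour sets.

\subsection{Our Results}

Our main result is the first of the following.
\begin{itemize}
\item With convex preferences on a convex subset of the plane, the Condorcet dimension is at most $3$ (Theorem~\ref{thm:three}). More generally, in any dimension, every bound for weak nets is a bound for undominated sets under convex preferences (Theorem~\ref{thm:nets}).
\item Let each voter use an infinity norm with her own weights on the coordinates. The Condorcet dimension is $1$ if $\C=\R^D$, and at most $3$ if $\C$ is any closed subset of the plane (Theorem~\ref{thm:boxes}).
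\item Let $\C\subseteq\R^2$ be finite, and let the voters share any norm. There are three candidates such that no challenger is closer, by a factor of more than $\frac43$, to a majority (Theorem~\ref{thm:approx}). If $\C$ is in convex position then the Condorcet dimension is at most $3$ (Theorem~\ref{thm:position}).
\item For finite $\C\subseteq\R^2$ and any common norm, there is a $\frac23$-undominated set of size at most $2$ (Theorem~\ref{thm:pair}). For every $\alpha<1$, some such election has no $\alpha$-undominated set of size $1$ (Theorem~\ref{thm:cycle}).
\end{itemize}
Section~\ref{sec:embed} shows that Theorem~\ref{thm:three} needs both its restriction on the dimension and the availability of intermediate policies.

We do not fully answer the question of~\cite{LVS} about other norms. For an arbitrary norm together with an arbitrary finite candidate set, our guarantees are approximate, and the best exact bound we know is still $5$.

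\section{An Upper Bound on the Condorcet Dimension: Convex Preferences}\label{sec:convex}

Song et al.~\cite{SNL} sample a committee from the lottery $p$, and so meet most of the sets $U_v(c_v)$. In a geometric setting, we can hope to meet all of them. The next lemma records the consequence and extends it to infinitely many challengers.

\begin{lem}\label{lem:transfer}
Let $\C\subseteq\R^D$, let all upper contour sets be compact, and let $0<\alpha<1$. Suppose that the following holds for some integer $k\ge1$.
\begin{quote}
Whenever candidates $c_v$ and a lottery $p$ on $\C$ satisfy $p(U_v(c_v))>\alpha$ for all $v$, some set of at most $k$ candidates meets every $U_v(c_v)$.
\end{quote}
Then there is an $\alpha$-undominated set of size at most $k$.
\end{lem}
\begin{proof}
Fix $x_0\in\C$, and let $Z$ be the compact set $\bigcup_v U_v(x_0)$. For $x\in\C$, let $F_x$ consist of the tuples $(s_1,\dots,s_k)\in Z^k$ from which $x$ captures at most $\alpha n$ voters. Voter $v$ is not captured precisely when some $s_i$ lies in the closed set $U_v(x)$. Thus $F_x$ is a finite union of finite intersections of closed sets, and is closed. We need a tuple that lies in every $F_x$. By compactness, it suffices to show that $\bigcap_{y\in Y}F_y\ne\emptyset$ for each finite nonempty $Y\subseteq\C$.

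Choose $\beta\in(\alpha,1)$ with $\lfloor\beta n\rfloor=\lfloor\alpha n\rfloor$, and apply Lemma~\ref{lem:pivot} to $Y$. By part~(a) and the hypothesis, a set $S$ of at most $k$ candidates meets every $U_v(c_v)$. All voters prefer $x_0$ to any candidate outside $Z$. So we may replace any such member of $S$ by $x_0$, and assume $S\subseteq Z$.

If $y\in Y$ captures $v$ from $S$, then $y\succ_v c_v$, because some member of $S$ is at least as good as $c_v$. By part~(b), this happens for at most $\lfloor\beta n\rfloor\le\alpha n$ voters. Listing $S$, with repetitions if necessary, gives the required tuple.
\end{proof}

Call $\alpha\in(0,1)$ \emph{admissible} for $(k,D)$ if, for every finite $P\subseteq\R^D$, some set of at most $k$ points of $\R^D$ meets every convex set that contains more than $\alpha|P|$ points of $P$. Such a set is a \emph{weak $\alpha$-net} of $P$. By the centerpoint theorem, $\frac{D}{D+1}$ is admissible for $(1,D)$. We use the following planar results.

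\begin{thm}[\cite{MR}; {\cite[Theorems~1 and~2]{He}}]\label{thm:He}
The numbers $\frac47$, $\frac12$, $\frac6{13}$ and $\frac5{12}$ are admissible for $(k,2)$ with $k=2,3,4$ and $5$, respectively.
\end{thm}

The first value is due to Mustafa and Ray. The others are due to He, who builds on a topological method of Dohyeon Lee. We need a version for lotteries.

\begin{lem}\label{lem:weighted}
Let $\alpha$ be admissible for $(k,D)$. Let $p$ be a lottery on $\R^D$, and let $K_1,\dots,K_n$ be compact convex sets with $p(K_i)>\alpha$. Then some set of at most $k$ points of $\bigcup_i K_i$ meets every $K_i$.
\end{lem}
\begin{proof}
The finitely many inequalities are strict, so we may assume that the probabilities are rational, with common denominator $M$. Let $0<\eta\le1$. Replace each point $y$ in the support of $p$ by $Mp(y)$ points within distance $\eta$ of $y$ in the infinity norm, keeping all $M$ points distinct. The closed $\eta$-neighbourhood $K_i^\eta$ of $K_i$ in this norm is convex, and it contains more than $\alpha M$ of these points. Hence some $q_1^\eta,\dots,q_k^\eta$ meet every $K_i^\eta$. Allowing repetitions, we may take them all in $\bigcup_i K_i^\eta$.

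Let $\eta\to0$ along a sequence on which each $q_j^\eta$ converges, and on which, for each $i$, the same index $j$ satisfies $q_j^\eta\in K_i^\eta$. The limits lie in $\bigcup_i K_i$ and meet every $K_i$.
\end{proof}

\begin{thm}\label{thm:nets}
Let $\alpha$ be admissible for $(k,D)$. Every election with convex preferences on a convex set $\C\subseteq\R^D$ has an $\alpha$-undominated set of size at most $k$.
\end{thm}
\begin{proof}
The sets $U_v(c_v)$ are compact convex subsets of $\C$. Thus Lemma~\ref{lem:weighted} supplies the hypothesis of Lemma~\ref{lem:transfer}.
\end{proof}

For $k=1$, this recovers the existence statements of Black and, for transitive preferences, Greenberg. For $D=2$, Theorem~\ref{thm:He} gives our main result.

\begin{thm}\label{thm:three}
Every election with convex preferences on a convex set $\C\subseteq\R^2$ has Condorcet dimension at most $3$. It also has $\frac47$-, $\frac6{13}$- and $\frac5{12}$-undominated sets of size at most $2$, $4$ and $5$, respectively.
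\end{thm}

One candidate is not enough. Take $\C=\R^2$ and three Euclidean voters at the corners of a triangle. Any point lies off one of the sides, and its nearest point on that side is closer to both ends of the side.

\section{An Upper Bound on the Condorcet Dimension: Weighted Infinity Norms}\label{sec:infinity}

Suppose that voter $v$ has an ideal point $(v_1,\dots,v_D)$ and positive weights $w_{v,1},\dots,w_{v,D}$, which express how much each issue matters to her. She ranks a candidate $x$ by $\max_i w_{v,i}|x_i-v_i|$, with smaller values preferred. Her upper contour sets are then the intersections of $\C$ with compact axis-parallel boxes.

For boxes in the plane, the net can be taken from the given points. De Azevedo and Hennebelle~\cite[Theorem~3.1]{AH} proved that every finite $P\subseteq\R^2$ has a subset of size at most $3$ that meets every axis-parallel rectangle containing more than half of $P$.

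\begin{thm}\label{thm:boxes}
Let each voter use her own weighted infinity norm.
\begin{enumerate}
\item[(a)] If $\C=\R^D$, for any $D$, then the Condorcet dimension is $1$.
\item[(b)] If $\C\subseteq\R^2$ is closed, and in particular if it is finite, then the Condorcet dimension is at most $3$.
\end{enumerate}
\end{thm}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:transfer} for $\alpha=\frac12$.

For (a), boxes of probability greater than $\frac12$ intersect in pairs. Their projections onto each axis are pairwise intersecting intervals, which have a common point. Hence the boxes have a common point.

For (b), let $K_v$ be the rectangle that defines $U_v(c_v)$. Repeat the proof of Lemma~\ref{lem:weighted}, using the theorem just quoted in place of a weak net. This is possible because each $K_v^\eta$ is a rectangle. The three points are now within distance $\eta$ of the support of $p$. Their limits lie in this support, so they are candidates.
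\end{proof}

With equal weights, part~(b) lowers the bound of~\cite{LVS} from $4$ to $3$. As in that paper, a rotation by $45$ degrees carries the bound over to the Manhattan norm.

\section{Upper Bounds for Finitely Many Candidates: Arbitrary Norms}\label{sec:norms}

In this section, $\C\subseteq\R^2$ is finite and all voters use one norm $\|\cdot\|$. We identify a voter with her ideal point. No smoothness or general position is assumed. A \emph{ball} is a set $B(u,r)=\{x:\|x-u\|\le r\}$, and its \emph{trace} is its intersection with $\C$.

The points of a weak net need not be candidates, so we need another way to meet the upper contour sets. A family $\F$ of subsets of a finite linearly ordered set $P$ is \emph{$ABAB$-free} if there are no $A,B\in\F$ and $x_1<x_2<x_3<x_4$ with $x_1,x_3\in A\setminus B$ and $x_2,x_4\in B\setminus A$. We first show when the traces of balls have this property, and then use it to meet them with few candidates.

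These tools have close antecedents. Ackerman, Keszegh and P\'alv\"olgyi~\cite{AKP} related $ABAB$-free families to pseudo-disks with a common point. Outerplanar graphs supporting such families appear in Raman and Singh~\cite{RS}. Two-point piercing theorems were proved for disks in~\cite{AAG} and for convex pseudo-disks in~\cite{JJR}. We give direct proofs, which also cover balls whose boundaries overlap.

\begin{lem}\label{lem:crossing}
Let $B$ and $B'$ be balls. If $a,c\in B\setminus B'$ and $b,d\in B'\setminus B$, then the segments $[a,c]$ and $[b,d]$ are disjoint.
\end{lem}
\begin{proof}
Suppose that they meet at $z$. By convexity of the balls, neither segment contains an endpoint of the other. So $abcd$ is a nondegenerate convex quadrilateral whose diagonals cross at $z$.

Write $B=B(u,r)$ and $B'=B(u',r')$. By symmetry, assume $r'\ge r$. For a linear functional $f$ with dual norm $\|f\|_*$, put
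\[
H(f)=\max_{B'}f-\max_B f=f(u'-u)+(r'-r)\|f\|_* .
\]
The function $H$ is convex and positively homogeneous.

As $a\notin B'$, there is a functional $f_a$ with $f_a(a)>\max_{B'}f_a$. Thus $H(f_a)<0$. Also $f_a(a)$ exceeds $f_a(b)$, $f_a(d)$ and $f_a(z)$, and hence exceeds $f_a(c)$. So $a$ is the unique maximizer of $f_a$ on the quadrilateral. In the same way, there are functionals $f_b,f_c,f_d$ that are uniquely maximized at $b,c,d$, with $H(f_c)<0$ and $H(f_b),H(f_d)>0$.

The directions of $f_a,f_b,f_c,f_d$ therefore occur in this cyclic order. The function $H$ is negative on every positive combination of $f_a$ and $f_c$. Since $H(0)=0$, these two are not opposite. But then one of $f_b,f_d$ is a positive combination of them, a contradiction.
\end{proof}

We say that $\C$ is in \emph{convex position} if it lies on the boundary of its convex hull.

\begin{lem}\label{lem:order}
The traces of a family of balls are $ABAB$-free for some ordering of $\C$ if either
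\begin{enumerate}
\item[(a)] $\C$ is in convex position, or
\item[(b)] the balls have a common point $o\notin\C$.
\end{enumerate}
\end{lem}
\begin{proof}
In case (a), order $\C$ along the boundary of its hull, or along its line if it is collinear. If $x_1<x_2<x_3<x_4$, then $[x_1,x_3]$ meets $[x_2,x_4]$. So Lemma~\ref{lem:crossing} applies.

In case (b), order $\C$ by angle around $o$, breaking ties arbitrarily. Suppose that $x_1<x_2<x_3<x_4$ satisfy $x_1,x_3\in B\setminus B'$ and $x_2,x_4\in B'\setminus B$. A point of $B\setminus B'$ and a point of $B'\setminus B$ cannot lie on the same ray from $o$, since the nearer one would belong to both balls. Thus the four angles are strictly increasing. By Lemma~\ref{lem:crossing}, some affine function $g$ is positive on $[x_1,x_3]$ and negative on $[x_2,x_4]$.

The rays through $x_2$ and $x_4$ bound two sectors, one containing $x_1$ and the other containing $x_3$. Take a sector of angle at most $\pi$, and let $x\in\{x_1,x_3\}$ be the point in it. Then $[o,x]$ meets $[x_2,x_4]$. Indeed, if the angle is $\pi$ then they meet at $o$. Otherwise they meet because $x$ is outside the triangle $ox_2x_4\subseteq B'$. So $g$ is negative somewhere on $[o,x]$ and positive at $x$, which forces $g(o)<0$. Exchanging the roles of the two balls gives $g(o)>0$, a contradiction.
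\end{proof}

Call a point of the ordered set $P$ \emph{inner} if it is neither first nor last. Its \emph{neighbours} are its predecessor and successor. A set $A$ \emph{isolates} an inner point $c$ if it contains $c$ and at least one other point, but contains neither neighbour of $c$.

\begin{lem}\label{lem:ear}
If $\F$ is $ABAB$-free on $P$ and $|P|\ge3$, then some inner point is isolated by no member of $\F$.
\end{lem}
\begin{proof}
Take a counterexample with $|P|$ minimum. Among all pairs $(A,c)$ in which $A\in\F$ isolates $c$, choose one with $|A|$ minimum. Pick $y\in A\setminus\{c\}$ such that no point of $A$ lies strictly between $c$ and $y$. Let $I$ be the interval of $P$ with ends $c$ and $y$. Then $|I|\ge3$, as $y$ is not a neighbour of $c$. Also $I\ne P$, as $c$ is inner.

By minimality of $P$, some inner point $c'$ of $I$ is isolated by no set $B\cap I$ with $B\in\F$. On the other hand, some $A'\in\F$ isolates $c'$ in $P$. It follows that $A'\cap I=\{c'\}$. Thus $c,y\in A\setminus A'$, and between them lies $c'\in A'\setminus A$. A point of $A'\setminus A$ outside $I$ would complete a forbidden alternation. Hence $A'\subseteq(A\setminus\{c,y\})\cup\{c'\}$, which contradicts the choice of $A$.
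\end{proof}

\begin{lem}\label{lem:hit}
Let $\F$ be an $ABAB$-free family of nonempty subsets of $P$.
\begin{enumerate}
\item[(a)] If every two members intersect, then a set of at most three points of $P$ meets all members.
\item[(b)] If every three members (not necessarily distinct) intersect, then at most two points suffice.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume $|P|\ge3$. Regard $P$, in order, as the vertex set of a convex polygon. We claim that the polygon has a triangulation in which every member of $\F$ induces a connected subgraph. This is clear for $|P|=3$. Otherwise, delete the point $c$ given by Lemma~\ref{lem:ear}, and triangulate the remaining polygon inductively for the nonempty sets $A\setminus\{c\}$. Then add the triangle formed by $c$ and its neighbours. A member containing $c$ either equals $\{c\}$ or contains a neighbour of $c$, so it is connected.

The triangles form a tree, in which two triangles are adjacent if they share a side. The triangles at any one vertex form a subtree. Since each $A\in\F$ is connected, the triangles with a vertex in $A$ also form a subtree. Under either hypothesis, these subtrees intersect in pairs. Pairwise intersecting subtrees of a tree have a common node, so the vertices $a,b,c$ of some triangle meet every member. This proves~(a).

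For (b), suppose that no two of $a,b,c$ suffice. Then there are members $A_a,A_b,A_c$ that meet $\{a,b,c\}$ exactly in $a$, $b$ and $c$, respectively. They have a common point $x$, which is not in $\{a,b,c\}$. One side of the triangle, say $ab$, separates $x$ from the opposite vertex $c$. But $A_c$ contains a path from $x$ to $c$ that avoids $a$ and $b$, a contradiction.
\end{proof}

We now return to elections.

\begin{thm}\label{thm:position}
Under any common norm on the plane, an election with finitely many candidates in convex position has Condorcet dimension at most $3$.
\end{thm}
\begin{proof}
The upper contour sets are traces of balls, so they are $ABAB$-free by Lemma~\ref{lem:order}(a). Those of probability greater than $\frac12$ intersect in pairs. Apply Lemma~\ref{lem:hit}(a) and Lemma~\ref{lem:transfer}.
\end{proof}

\begin{thm}\label{thm:pair}
Under any common norm on the plane, an election with finitely many candidates has a $\frac23$-undominated set of size at most $2$.
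\end{thm}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:transfer} for $\alpha=\frac23$. The set $U_v(c_v)$ is the trace of $B_v=B(v,\|v-c_v\|)$. Each trace has probability greater than $\frac23$, so every three of them intersect. By Helly's theorem, the balls $B_v$ have a common point $o$. If $o\in\C$, then $o$ alone meets every trace. Otherwise, apply Lemma~\ref{lem:order}(b) and Lemma~\ref{lem:hit}(b).
\end{proof}

For comparison, the bound of~\cite{SNL} for two candidates in a general election is $\frac34$.

At the threshold $\frac12$, the balls need not have a common point. They do have one after a bounded expansion. This fact goes back to Gr\"unbaum~\cite{Gru}.

\begin{lem}\label{lem:expand}
If finitely many balls $B(u_i,r_i)$ in a normed plane intersect in pairs, then the balls $B(u_i,\frac43r_i)$ have a common point.
\end{lem}
\begin{proof}
A ball of radius zero is itself a common point, so assume that all radii are positive. By Helly's theorem, it suffices to treat three balls. Put $\lambda_i=\frac12\max\{0,\,s/r_i-\frac13\}$, where $s>0$ is chosen so that $\lambda_1+\lambda_2+\lambda_3=1$.

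We claim that $\sum_j\lambda_jr_j\le s$. Each term is at most $s/2$, which settles the case in which some $\lambda_j$ vanishes. Otherwise $s\sum_j1/r_j=3$. So $s$ is the harmonic mean of the radii, and is at most their arithmetic mean. Therefore $\sum_j\lambda_jr_j=\frac12(3s-\frac13\sum_jr_j)\le s$.

Let $o=\sum_j\lambda_ju_j$. Since $\|u_i-u_j\|\le r_i+r_j$ and $2\lambda_ir_i\ge s-\frac13r_i$, we obtain
\[
\|o-u_i\|\le\sum_{j\ne i}\lambda_j(r_i+r_j)=r_i-2\lambda_ir_i+\sum_j\lambda_jr_j\le\tfrac43r_i .\qedhere
\]
\end{proof}

This gives a winning set of size three when voters desert it only for a substantially closer challenger. A multiplicative relaxation of this kind was introduced for a single point by Aronov et al.~\cite{ABGH}.

\begin{thm}\label{thm:approx}
Under any common norm on the plane, an election with finitely many candidates has a nonempty set $S\subseteq\C$ of size at most $3$ such that
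\[
\forall x\in\C,\quad \#\Big\{v:\ \tfrac43\|v-x\|<\min_{s\in S}\|v-s\|\Big\}\le\tfrac12 n .
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:pivot} with $Y=\C$ and with $\beta>\frac12$ such that $\lfloor\beta n\rfloor=\lfloor n/2\rfloor$. Let $r_v=\|v-c_v\|$. By part~(a) of that lemma, every two of the balls $B(v,r_v)$ share a candidate. By Lemma~\ref{lem:expand}, the balls $B(v,\frac43r_v)$ have a common point $o$, and their traces still intersect in pairs. If $o\in\C$, take $S=\{o\}$. Otherwise, Lemma~\ref{lem:order}(b) and Lemma~\ref{lem:hit}(a) give a set $S$ of at most three candidates that meets every expanded ball.

In both cases, $\min_{s\in S}\|v-s\|\le\frac43r_v$ for all $v$. So a voter counted for $x$ has $\|v-x\|<r_v$, that is, $x\succ_vc_v$. By Lemma~\ref{lem:pivot}(b), there are at most $\lfloor n/2\rfloor$ such voters.
\end{proof}

\section{A Lower Bound for One Candidate}\label{sec:lower}

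Among finitely many candidates in the plane, one is $\frac23$-undominated under the Euclidean norm, and one is $\frac34$-undominated under the Manhattan or infinity norm~\cite[Propositions~5.8 and~5.9]{AH}. No such statement holds uniformly over all norms. So the second candidate in Theorem~\ref{thm:pair} is necessary. It also follows that weak-net bounds do not transfer to finite candidate sets under every norm, as they do under the Euclidean norm~\cite[Lemma~5.4]{AH}.

\begin{thm}\label{thm:cycle}
For every $m\ge2$, there is a norm on the plane and an election with $m$ voters and $m$ candidates in which each candidate is beaten by another by $m-1$ votes to $1$.
\end{thm}
\begin{proof}
Let $\eps=1/(8m^3)$ and $W=\sum_{j=1}^m\eps^{-j}$. For a small $\delta>0$, define the norm
\[
\|(x,y)\|=|y|+\delta\sum_{j=1}^m\eps^{-j}\,|x+jy| .
\]
For $1\le i,k\le m$, place the voters and candidates at
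\[
v_i=\big(-(i+\tfrac12)\eps^i,\ \eps^i\big),\qquad c_k=\big(-m\eps^k,\ \delta\tau_k\big),\qquad\text{where } \tau_k=\tfrac km+Wm\eps^k .
\]
As $\delta\to0$,
\[
\frac{\|v_i-c_k\|-\eps^i}{\delta}\ \longrightarrow\ -\tau_k+\sum_{j=1}^m\eps^{-j}\big|(j-i-\tfrac12)\eps^i+m\eps^k\big| .
\]
Use the identity $|z|=z+2\max\{0,-z\}$. The limit becomes $a_i-\frac km+g_{ik}$, where $a_i$ does not depend on $k$ and
\[
g_{ik}=\sum_{j=1}^m2\eps^{-j}\max\big\{0,\ (i-j+\tfrac12)\eps^i-m\eps^k\big\}.
\]
If $k\le i$, then every term vanishes. Suppose that $k>i$. The terms with $j>i$ vanish, the term with $j=i$ lies in $[1-2m\eps,1]$, and each term with $j<i$ lies in $[0,2m\eps]$. Hence $|g_{ik}-1|\le2m^2\eps=\frac1{4m}$.

Apart from $a_i$, the limit therefore equals $-\frac km$ for $k\le i$, and is within $\frac1{4m}$ of $\frac{m-k}m$ for $k>i$. For sufficiently small $\delta$, voter $v_i$ has the ranking
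\[
c_i\succ c_{i-1}\succ\dots\succ c_1\succ c_m\succ\dots\succ c_{i+1}.
\]
With indices modulo $m$, every voter except $v_k$ prefers $c_{k+1}$ to $c_k$.
\end{proof}

\section{Embedding Arbitrary Elections}\label{sec:embed}

Theorem~\ref{thm:three} assumes that the dimension is two and that the candidates fill a convex set. If either assumption is dropped, then every finite election can be simulated, including those of Condorcet dimension at least $4$.

\begin{thm}\label{thm:embed}
Consider an election with $m\ge2$ candidates and strict preferences.
\begin{enumerate}
\item[(a)] It is realized by $m$ candidates in the plane, if each voter may have her own norm.
\item[(b)] There is an election with convex preferences on an $(m-1)$-dimensional simplex that has the same Condorcet dimension.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), place all voters at the origin. Place the candidates at Euclidean unit vectors $c_1,\dots,c_m$, no two of them equal or opposite. Let $\rho_v(i)$ be the position of candidate $i$ for voter $v$. For small $\eta>0$, the $2m$ points $\pm c_i/(1+\eta\rho_v(i))$ are the vertices of a centrally symmetric convex polygon. Take this polygon as the unit ball of $v$. Her distance to $c_i$ is then $1+\eta\rho_v(i)$.

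For (b), identify the original candidates with the vertices of a simplex. Let a voter rank a point $x$ equally with her least preferred vertex of the smallest face containing $x$. Her upper contour sets are faces, so the preferences are convex. Every voter likes each vertex of that smallest face at least as much as $x$. Hence, in a Condorcet winning set, every member can be replaced by a vertex. Likewise, every challenger can be replaced by a vertex that captures at least the same voters. The two Condorcet dimensions are therefore equal.
\end{proof}

\section{Conclusion}

Under convex preferences, one policy withstands every majority on a line, and three policies do so in the plane. We do not know whether two always suffice in the plane. Since $\frac47$ is optimal for weak nets of two points~\cite{MR}, Theorem~\ref{thm:nets} cannot decide this. By Theorem~\ref{thm:embed}, there is a least dimension in which three policies fail, and it would be interesting to find it.

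For finitely many candidates under a common norm, the main problem is to remove the factor $\frac43$ from Theorem~\ref{thm:approx}. By Lemma~\ref{lem:transfer}, a positive answer to the following question would do so. Given a lottery on a normed plane, do some three points of its support meet every ball of probability greater than $\frac12$? The same statement for four points would extend the bound of~\cite{LVS} to all norms.

\end{document}
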